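# Orientation Suffices for Off-Policy Control: Solving the Projected Bellman Optimality Equation without Contraction

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient temporal difference (GTD) methods evaluate a policy from off-policy data whenever one matrix is non-singular. For control, finite-sample results have either assumed a form of contraction or guaranteed only a stationary point. In this paper, we show that contraction can be replaced by a sign condition. If the TD matrices of the greedy policies are uniformly non-singular and their determinants have the same sign, then the projected Bellman optimality equation can be solved with polynomially many samples in quasi-polynomial time. The condition covers every finite problem whose equation has a unique solution for each reward function. Without the sign condition, the problem is NP-hard. If mixtures of the TD matrices are also non-singular, a GTD-type recursion solves the equation with linear memory and linear time per step. When the solution is unique, both algorithms attain the local minimax rate, including its constant.

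## 1. Introduction

A reliable way to find the fixed point sought by Q-learning has been wanted ever since Baird (1995) showed that the method can diverge with linear features and off-policy data. For policy evaluation, the matter is well understood. The fixed point solves a linear system $A\theta=b$, and the GTD algorithms of Sutton et al. (2008, 2009) find it whenever $A$ is non-singular. Liu et al. (2018) identified these algorithms as stochastic saddle-point methods and proved that their sample complexity is polynomial. Their bound on the residual needs no contraction, no monotonicity and no closure of the features under the Bellman operator.

Liu et al. also proposed a control algorithm, without an analysis. They named optimal stopping as a problem to which gradient TD does not apply, because its operator is not differentiable. The difficulty is that the matrix now depends on the greedy policy. The equation may have no solution (de Farias & Van Roy, 2000), and its squared residual is neither smooth nor convex. We ask whether non-singularity is enough for control, as it is for evaluation.

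The answer depends on the signs of the determinants. Let $\sigma$ be a lower bound on the singular values of the TD matrices of all greedy policies, let $d$ be the number of features, and let $\mathcal A$ be the action set. The main contributions are the following.

- **Orientation suffices.** If the determinants have one sign, a solution exists. It can be approximated at the rate $n^{-1/2}$ after $\tilde O(d/\sigma^2)$ samples, in time linear in $n$ plus $(d|\mathcal A|/\sigma)^{O(\log 2d)}\log n$ (Theorem 1). To our knowledge, no subexponential bound was known, even for equations with a unique solution for every reward.
- **Non-singular mixtures give linear complexity.** If the closed convex hull of the matrices is non-singular, $O(d)$ memory and $O(d|\mathcal A|)$ time per transition suffice (Theorem 2). Both theorems apply to optimal stopping.
- **Non-singularity alone does not suffice.** If both signs are allowed, the problem is NP-hard, even when $1/\sigma$ is polynomial in $d$ (Theorem 3).

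The running time in Theorem 1 is not polynomial, and we do not know whether it can be made so.

## 2. Preliminaries

We consider a Markov decision process (MDP) with an arbitrary state space, a finite action set $\mathcal A$ and a discount factor $\gamma\in(0,1)$. The learner receives independent transitions $X=(s,a,r,s')$, where $(s,a)$ has a fixed distribution. Rewards have bounded means and $\mathbb E r^2<\infty$. Action values are approximated by

$$Q_\theta(s,a)=c(s,a)+\phi(s,a)^\top\theta,\qquad \theta\in\mathbb R^d,$$

with features scaled so that $\|\phi\|^2\le 1/2$. The offset $c$ is known and bounded, and is usually zero. Optimal stopping is the case in which one action has zero features and the stopping payoff as its offset.

The greedy policy $\pi_\theta$ breaks ties in favor of the lexicographically largest feature vector. At each state, this amounts to moving $\theta$ by $(\epsilon,\epsilon^2,\dots,\epsilon^d)$ for a small $\epsilon>0$. We write $\psi_\theta(s)=\phi(s,\pi_\theta(s))$.

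Norms are Euclidean or spectral, $\|\cdot\|_*$ is the nuclear norm, and $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$. Running times count exact operations on real numbers, including Gaussian and uniform draws.

### 2.1 Gradient-based TD for Control

For a transition $X$, define

$$Z(\theta;X)=\phi(s,a)\big(r+\gamma\max_{a'}Q_\theta(s',a')-Q_\theta(s,a)\big),$$

$$\hat A(\theta;X)=\phi(s,a)\big(\phi(s,a)-\gamma\psi_\theta(s')\big)^\top .$$

Let $F(\theta)$ and $A(\theta)$ be their expectations. Thus $A(\theta)$ is the usual TD matrix for evaluating $\pi_\theta$. The *projected Bellman optimality equation* is

$$F(\theta)=0. \tag{1}$$

Its solutions are the fixed points of linear Q-learning, fitted Q-iteration and least-squares policy iteration. The quantity $\|F(\theta)\|^2$ is the control version of NEU, the objective of GTD.

The matrix $\hat A$ has rank at most one and norm at most one. Integrating a subgradient of the maximum along a segment gives

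$$Z(\theta+\Delta;X)-Z(\theta;X)=-\int_0^1\hat A(\theta+u\Delta;X)\,\Delta\,du. \tag{2}$$

Hence $Z$ and $F$ are $1$-Lipschitz in $\theta$.

### 2.2 Related Work

Greedy-GQ (Maei et al., 2010) converges to stationary points of its objective. Its finite-sample analyses bound the gradient of a smoothed objective, and not the residual of (1) (Wang & Zou, 2020; Xu & Liang, 2021; Wang, Zhou, & Zou, 2022). Global guarantees for linear Q-learning use monotonicity (Melo, Meyn, & Ribeiro, 2008), or exact or approximate closure under the Bellman operator (Munos & Szepesvári, 2008; Zanette & Wainwright, 2022).

The closest result in reinforcement learning is Zap Q-learning (Chen et al., 2020). It follows a Newton flow with a matrix gain and is consistent under a non-degeneracy condition, but the guarantee is asymptotic. Xie and Jiang (2021) learn a realizable $Q^*$ under strong coverage by comparing all members of a function class, which takes time exponential in $d$. For evaluation, Perdomo et al. (2022) show that non-singularity characterizes the success of linear estimators.

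Path following for piecewise affine equations goes back to Katzenelson (1965). It is classical that determinants of one sign imply solvability (see Scholtes, 2012). Our contribution is the bound on the work. Counting the facets crossed by a random segment is an idea from shadow simplex methods (Kelner & Spielman, 2006; Dadush & Hähnle, 2016), and a halving argument gives a logarithmic exponent in Kalai and Kleitman (1992).

Our outer loop follows streaming variance reduction (Frostig et al., 2015). The algorithm of Section 4.4 combines the GTD recursion with a recursive estimator (Nguyen et al., 2017) and with differentiation at a random point of each step (Zhang et al., 2020; Cutkosky, Mehta, & Orabona, 2023).

## 3. Flow Formulation of the Control Equation

In this section, we describe a flow that solves the empirical equation and the measure that it preserves. Fix $m$ transitions, and let $f(x)$ and $B(x)$ be the averages of $Z(x;X_i)$ and $\hat A(x;X_i)$.

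Each successor $s'_i$ and each pair of actions with different features define a *tie hyperplane* $\{x:Q_x(s'_i,a)=Q_x(s'_i,a')\}$. There are at most $N=m|\mathcal A|^2$ of them. They partition $\mathbb R^d$ into relatively open faces. Faces of dimension $d$ are *cells*, and faces of dimension $d-1$ are *facets*. By the standard count for arrangements, an affine subspace of dimension $k$ meets at most

$$\sum_{i\le k}2^i\binom Ni\le(2N+1)^k \tag{3}$$

faces. On each cell, $f$ is affine with derivative $-B$. At any other point, our tie-breaking makes $B$ equal to the matrix of an adjacent cell.

**Definition 1.** The sample is *$\kappa$-regular* if $\|B(x)^{-1}\|\le\kappa$ for all $x$, and $\det B(x)$ has the same sign for all $x$.

Since $\|B\|\le1$, we have $\kappa\ge1$. For a unit vector $y$, consider the flow

$$\dot x=B(x)^{-1}y. \tag{4}$$

Define a measure on $\mathbb R^d$ and a measure on the facets by

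$$\mu(dx)=|\det B(x)|\,dx,\qquad \nu(dw)=|\det B(w)|\,|u^\top B(w)^{-1}y|\,dS(w),$$

where $u$ is the unit normal at $w$ and $S$ is surface measure.

**Proposition 1.** *Let the sample be $\kappa$-regular.*

*(a) From almost every $x$, the trajectory of (4) exists for all times $\tau\ge0$ and meets only cells and facets. It crosses each facet at most once and satisfies $f(x(\tau))=f(x)-\tau y$.*

*(b) Let $\Gamma$ be a Borel set of facet points. Map each $x$ whose trajectory reaches $\Gamma$ by time $1$ to the first point of $\Gamma$ that it reaches. The image of $\mu$ under this map is at most $\nu|_\Gamma$.*

*Proof.* By continuity of $f$, the matrices on the two sides of a facet satisfy $B'=B+hu^\top$ for some vector $h$. The Sherman–Morrison formula and the matrix determinant lemma give

$$\det B'\cdot u^\top B'^{-1}y=\det B\cdot u^\top B^{-1}y.$$

The determinants have the same sign, so the normal velocities do too. A trajectory that reaches a facet therefore passes through it, and can be retraced uniquely.

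Within cells, $\frac{d}{d\tau}f=-y$. The image of a trajectory is thus a line, which crosses the flat image of a facet at most once. The trajectory can meet a face $\Psi$ of dimension at most $d-2$ only if $f(x)\in f(\Psi)+\mathbb Ry$. This holds only for a null set of $x$, which proves (a).

For (b), let $w$ be the point reached and $\tau$ the time taken. The map $x\mapsto(w,\tau)$ is injective, since trajectories can be retraced. Split its domain according to the cell of $x$ and the facet of $w$. On each part, it is a restriction of the affine bijection defined by $f(x)=f(w)+\tau y$. Both $\mu(dx)$ and $\nu(dw)\,d\tau$ correspond to Lebesgue measure in this common value. So the image of $\mu$ is at most $\nu|_\Gamma\otimes d\tau$, and we integrate over $\tau\in[0,1]$. ∎

In unit time a trajectory has length at most $\kappa$, but it may cross exponentially many facets (Section 5.3). We next measure how crowded the hyperplanes are near a facet point $w$.

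Set $E_0=\{0\}$. Given $E_{i-1}$, consider the hyperplanes $H$ whose unit normal $u_H$ is not in $E_{i-1}$. Let $H_i$ be the first one, in a fixed order, that minimizes

$$\frac{\operatorname{dist}(w,H)}{\operatorname{dist}(u_H,E_{i-1})}.$$

Call the minimum $\ell_i$, and set $E_i=E_{i-1}+\mathbb Ru_{H_i}$. If there is no such hyperplane, set $\ell_i=\infty$ and $E_i=E_{i-1}$. The denominators decrease with $i$, so $0=\ell_1\le\ell_2\le\dots\le\ell_{d+1}=\infty$. Define

$$k_w(t)=\#\{i:\ell_i\le t\}\in\{1,\dots,d\}.$$

This counts the independent directions in which $w$ is confined at scale $t$.

**Lemma 1.** *Let the sample be $\kappa$-regular. Let $t,\lambda>0$, $k\ge1$ and $z\in\mathbb R^d$.*

*(a) If $w$ is a facet point with $\|w-z\|\le t/\kappa$, then $|\det B(w)|\le e(2\kappa)^{k_w(t)}|\det B(z)|$.*

*(b) The surface integral of the $\mathcal N(z,\lambda^2I)$ density over $\{w:k_w(t)\ge k\}$ is at most $(Nt/\lambda)^k/(2t)$.*

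*(c) At most $(3Nd)^k$ facets contain a point $w$ with $k_w(t)<k$ and $\|w-z\|\le t/(2d^{k/2})$.*

*Proof.* See Appendix A. ∎

## 4. Finite-Sample Analysis

We first describe the algorithms, then state the assumptions, and then derive the bounds.

### 4.1 The Algorithms

**Definition 2.** A *$q$-solver* receives $\theta,y\in\mathbb R^d$, draws fresh transitions, and returns $\theta^+$ with

$$\|F(\theta^+)-F(\theta)+y\|_{L^2}\le q\|y\|.$$

The outer loop estimates the residual and asks a solver to remove it.

> **Algorithm 1 (Outer loop).** Parameters: $\sigma$, $q\in(0,1/16]$, $n$, $K$. Set $\theta_0=0$. For $k=1,\dots,K$:
>
> 1. Let $y$ be the average of $Z(\theta_{k-1};X)$ over $n_k=\lceil\max\{q^{K-k}n,\ 4/(q\sigma)^2\}\rceil$ fresh transitions.
> 2. Let $\theta_k$ be the output of a $q$-solver on $(\theta_{k-1},y)$.
>
> Output $\theta_K$.

Our main solver follows (4) and makes a small random jump whenever it reaches a crowded point. It returns $\theta$ if $y=0$. We describe it for $\|y\|=1$. In general, all lengths are multiplied by $\|y\|$, which amounts to rescaling parameters, rewards and offsets together. Set

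$$\kappa=2/\sigma,\qquad P=(4Nd\kappa/q)^6,\qquad t_j=P^{-j-1},$$

$$J=\lfloor\log_2d\rfloor+1,\qquad k_0=2J+4,\qquad L=\lceil3d\log_2P\rceil+1.$$

A facet point $w$ is *crowded* if $k_w(t_J)\ge k_0$. Since $2^J>d$, some $j\in\{0,\dots,J-1\}$ satisfies

$$k_w(t_j)\le2k_w(t_{j+1}). \tag{5}$$

Let $j(w)$ be the least one.

Let $G_j$ be the law $\mathcal N(0,\lambda_j^2I)$, with $\lambda_j=t_j/(\kappa\sqrt{2d})$, conditioned on having norm at most $t_j/\kappa$. By Markov's inequality, its density is at most twice the Gaussian density.

> **Algorithm 2 (Flow with jumps).** Input: $\theta$, $y$.
>
> 1. Draw $m$ transitions. Start at $\theta$ plus a draw from $G_0$.
> 2. Follow (4) from cell to cell for a total time of $1$. On reaching a crowded point $w$, jump to $w$ plus a draw from $G_{j(w)}$, and continue.
> 3. Output the final point.
>
> Abort and output $\theta$ if the path meets a face of dimension below $d-1$, finds a violation of $\kappa$-regularity, makes an $L$-th jump, or crosses more than $P^{2k_0}$ facets without a jump.

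The choice (5) balances two effects. By Lemma 1, a jump at scale $t_j$ can change the determinant by a factor of about $\kappa$ in each of $k_w(t_j)$ directions. It spreads probability by a much larger factor in each of $k_w(t_{j+1})$ directions. When the two counts are comparable, the second effect wins.

### 4.2 Assumptions

**Assumption 1 (Non-singularity).** For a known $\sigma\in(0,1]$ and all $\theta$, $\sigma_{\min}(A(\theta))\ge\sigma$.

**Assumption 2 (Orientation).** The sign of $\det A(\theta)$ does not depend on $\theta$.

With one action, these reduce to the non-singularity of $A$ assumed by Liu et al. (2018).

**Proposition 2.** *Given Assumption 1, each of the following implies Assumption 2.*

*(a) The MDP is finite, and (1) has at most one solution for every reward function. This condition also implies Assumption 1 for some $\sigma>0$.*

*(b) Off-policy TD is stable for each greedy policy separately, in that the eigenvalues of each $A(\theta)$ have positive real parts.*

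*(c) We have $d\ge2$, and for every $\theta\ne0$ the maximizing feature vector at $s'$ is almost surely unique.*

*Proof.* (a) The difference $F(\theta)-F(\theta')$ does not depend on the rewards, and any given $\theta$ solves (1) for some reward function. So $F$ is injective, and each of its finitely many affine pieces is non-singular. Two adjacent cells with determinants of opposite signs would be mapped to the same side of the image of their common facet. This contradicts injectivity.

(b) A real matrix with such eigenvalues has a positive determinant.

(c) By dominated convergence, $A$ is continuous on the connected set $\mathbb R^d\setminus\{0\}$, and $A(0)$ is a limit of its values there. ∎

Case (c) says that for data without ties, non-singularity is the only requirement.

### 4.3 Finite-Sample Performance Bounds

The assumptions pass to a sample through the following lemma.

**Lemma 2.** *With probability at least $1-\zeta$,*

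$$\varepsilon_m:=\sup_\theta\|B(\theta)-A(\theta)\|\le\frac{2+\sqrt{8d\log(2N+1)}+\sqrt{2\log(1/\zeta)}}{\sqrt m}.$$

*Proof.* See Appendix B. ∎

By (2), $f-F$ is $\varepsilon_m$-Lipschitz. If $\varepsilon_m<\sigma$, the segment from $A(\theta)$ to $B(\theta)$ contains no singular matrix. Under Assumptions 1 and 2, the sample is then $(\sigma-\varepsilon_m)^{-1}$-regular.

**Proposition 3.** *Under Assumptions 1 and 2, the solution set $\Theta^*$ of (1) is non-empty and compact, and*

$$\operatorname{dist}(\theta,\Theta^*)\le\|F(\theta)\|/\sigma\qquad\text{for all }\theta. \tag{6}$$

*Proof.* By Lemma 2, there are samples with $\varepsilon_m\to0$. Fix $\theta$ and run (4) with $y=F(\theta)$ for unit time, from a generic point within $1/m$ of $\theta$. The endpoint $x_m$ satisfies

$$\|x_m-\theta\|\le\frac1m+\frac{\|F(\theta)\|}{\sigma-\varepsilon_m},\qquad \|F(x_m)\|\le\frac1m+\varepsilon_m\|x_m-\theta\|.$$

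Any limit point is a solution that proves (6). Finally, $F(\theta)+A(\theta)\theta$ is bounded and $\|A(\theta)\theta\|\ge\sigma\|\theta\|$. So the closed set $\Theta^*$ is bounded. ∎

The next proposition is the core of the paper.

**Proposition 4.** *On a $\kappa$-regular sample, Algorithm 2 aborts with probability at most $1/P$.*

*Proof.* Let $\Gamma$ be the set of crowded points.

*Step 1: each jump halves the density.* Consider the operation "flow until $\Gamma$ is reached within unit time, then jump", which discards mass that does not reach $\Gamma$. By Proposition 1(b), it sends $\mu$ to a measure whose density at $z$ is at most

$$I(z)=\int_\Gamma G_{j(w)}(z-w)\,\nu(dw),$$

where $G_j$ also denotes the density.

Split $\Gamma$ according to $j=j(w)$ and $k=k_w(t_{j+1})$. There are at most $Jd\le d^2$ parts, and $k\ge k_0$ on each. Only points with $\|w-z\|\le t_j/\kappa$ contribute. For these, Lemma 1(a) and (5) give

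$$\nu(dw)\le\kappa\,|\det B(w)|\,dS(w)\le e\kappa(2\kappa)^{2k}|\det B(z)|\,dS(w).$$

Apply Lemma 1(b) with $t=t_{j+1}$ and $\lambda=\lambda_j$. The contribution of this part to $I(z)/|\det B(z)|$ is at most

$$\frac{e\kappa}{t_{j+1}}\left(\frac{4N\kappa^3\sqrt{2d}}{P}\right)^k\le e\kappa\,P^{J+1}P^{-k_0/2}=\frac{e\kappa}{P}.$$

Here we used $P\ge32N^2d\kappa^6$. Since $e\kappa d^2/P\le1/2$, the operation sends $\mu$ to at most $\mu/2$.

*Step 2: there are few jumps.* The starting point has density at most $2(P\kappa\sqrt d)^d$, and $|\det B|\ge\kappa^{-d}$. Its law is therefore at most $M\mu$, with $M=2(P\kappa^2\sqrt d)^d$.

The remaining time never exceeds $1$. So by Step 1, the law of the position after the $i$-th jump, on the event that this jump occurs, is at most $2^{-i}M\mu$. In particular, the null set of Proposition 1(a) is avoided almost surely.

The initial perturbation and the jumps have total length at most

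$$\frac{L+1}{P}\le\frac{4d\log_2P}{P}\le\frac{8d}{\sqrt P}\le\frac q8. \tag{7}$$

The path thus stays within $2\kappa$ of $\theta$. That ball has $\mu$-measure at most $(4\kappa)^d$, because $|\det B|\le1$. Hence an $L$-th jump has probability at most

$$2^{-L}M(4\kappa)^d\le2^{1-L}P^{2d}\le1/P.$$

*Step 3: there are few crossings between jumps.* A stretch without jumps has length at most $\kappa$. It crosses distinct facets, at points with $k_w(t_J)<k_0$. Cut it into arcs of length at most $t_J/(2d^{k_0/2})$ and apply Lemma 1(c) to each. The number of crossings is at most

$$(3Nd)^{k_0}\big(1+2\kappa d^{k_0/2}P^{J+1}\big)\le P^{2k_0}.$$

So the last abort condition is never met. ∎

Let $v=\max_{\theta^*\in\Theta^*}\mathbb E\|Z(\theta^*;X)\|^2$ be the variance of the TD update at a solution.

**Proposition 5.** *Under Assumptions 1 and 2, Algorithm 1 with any $q$-solver satisfies*

$$\|F(\theta_K)\|_{L^2}\le(1+6\sqrt q)\sqrt{\frac vn}+(2q)^K\|F(0)\|. \tag{8}$$

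*Outside the solver, it uses at most $(1+2q)n+5K/(q\sigma)^2$ transitions.*

*Proof.* By (2) and (6), $\|Z(\theta;X)\|_{L^2}\le\sqrt v+\|F(\theta)\|/\sigma$ for each $\theta$. Write $e_k=\|F(\theta_k)\|_{L^2}$. In stage $k$, we then have

$$\|y-F(\theta_{k-1})\|_{L^2}\le\frac{\sqrt v+e_{k-1}/\sigma}{\sqrt{n_k}}.$$

Definition 2 and the choice of $n_k$ give

$$e_k\le qe_{k-1}+(1+q)\frac{\sqrt v+e_{k-1}/\sigma}{\sqrt{n_k}}\le2qe_{k-1}+(1+q)q^{-(K-k)/2}\sqrt{\frac vn}.$$

Unrolling, the coefficient of $\sqrt{v/n}$ is at most $(1+q)/(1-2\sqrt q)\le1+6\sqrt q$. Summing the $n_k$ gives the sample count. ∎

**Theorem 1.** *Let Assumptions 1 and 2 hold. Run Algorithm 1 with Algorithm 2 and*

$$m=\left\lceil\frac{Cd}{(q\sigma)^2}\log\frac{d|\mathcal A|}{q\sigma}\right\rceil,$$

*where $C$ is a large absolute constant. The output satisfies (8). The algorithm uses $(1+2q)n+O(Km)$ transitions and*

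$$O(nd|\mathcal A|)+K\left(\frac{d|\mathcal A|}{q\sigma}\right)^{O(\log 2d)}$$

*operations.*

*Proof.* We show that Algorithm 2 is a $q$-solver. Take $\|y\|=1$. In every case $\|\theta^+-\theta\|\le2\kappa=4/\sigma$, so the error $\|F(\theta^+)-F(\theta)+y\|$ never exceeds $5/\sigma$.

By Lemma 2, $\varepsilon_m\le q\sigma/16$ except with probability $(q\sigma/10)^2$. The sample is then $\kappa$-regular, and the algorithm aborts with probability at most $1/P\le(q\sigma/10)^2$.

Outside these two events, Proposition 1(a) and (7) give $\|f(\theta^+)-f(\theta)+y\|\le q/8$. Replacing $f$ by $F$ adds at most $4\varepsilon_m/\sigma\le q/4$. The mean squared error is therefore at most $9q^2/64+q^2/2\le q^2$.

Proposition 5 now gives (8). Each call to the solver visits $O(LP^{2k_0})$ facets, and the work per facet is polynomial in $N$ and $d$. ∎

#### 4.3.1 Policy Performance Bound

A small residual gives a good policy as soon as one action-value function can be represented. Bellman closure is not needed.

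**Proposition 6.** *Let Assumptions 1 and 2 hold. Fix $\theta$, and let $\pi=\pi_\theta$ and $\epsilon=\inf_{\theta'}\|Q_{\theta'}-Q^\pi\|_\infty$. Then*

$$\|V^*-V^\pi\|_\infty\le\frac{2(\|F(\theta)\|+2\epsilon)}{(1-\gamma)\sigma}.$$

*If (1) has a unique solution and $Q^*$ is representable, the bound holds with $0$ in place of $\epsilon$.*

*Proof.* The expected TD update for the fixed policy $\pi$ at $\theta'$ is $F(\theta)-A(\theta)(\theta'-\theta)$. Its norm is at most $\sqrt2\|Q_{\theta'}-Q^\pi\|_\infty$. Assumption 1 then gives $\|Q_\theta-Q^\pi\|_\infty\le(\|F(\theta)\|+2\epsilon)/\sigma$. In the second case, the parameter of $Q^*$ solves (1), so (6) gives $\|Q_\theta-Q^*\|_\infty\le\|F(\theta)\|/\sigma$. A policy that is greedy for an $\eta$-approximation of $Q^*$, or of its own action values, loses at most $2\eta/(1-\gamma)$ by the performance difference identity. ∎

### 4.4 Accelerated Algorithm

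A stronger assumption restores the linear complexity of GTD. Let $\mathcal K$ be the closed convex hull of $\{A(\theta):\theta\in\mathbb R^d\}$.

**Assumption 3 (Non-singular mixtures).** For a known $\sigma\in(0,1]$ and all $A\in\mathcal K$, $\sigma_{\min}(A)\ge\sigma$.

This implies Assumptions 1 and 2, and by (2) it makes the solution unique. It holds whenever the TD matrices of all randomized policies are uniformly non-singular.

It also holds if $\theta\mapsto\theta+DF(\theta)$ is a contraction, for any matrix $D$ and in any norm. Indeed, every $A(\theta)$ is a limit of derivatives of $-F$, so the bound $\|I-DA\|\le\rho<1$ extends to the compact set $\mathcal K$. This includes strongly monotone problems, and Bellman-closed features with a non-singular covariance.

> **Algorithm 3 (Linear-complexity solver).** Input: $\theta$, $y$. Set
>
> $$\beta=\min\{\sigma^2/25,\ q^2/16\},\qquad \eta=\beta(1-\beta)/2,\qquad T=\lceil28\log(3/q)/(\beta\sigma^2)\rceil.$$
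>
> Start from $x_0=\theta$, $y_0=y$, $p_0=0$. For $t=0,\dots,T-1$, draw a transition $X_t$ and a uniform $U_t\in[0,1]$. Let $\hat A_t=\hat A(x_t+U_t\eta p_t;X_t)$ and update
>
> $$x_{t+1}=x_t+\eta p_t,\qquad y_{t+1}=y_t-\eta\hat A_tp_t,\qquad p_{t+1}=(1-\beta)p_t+\beta\hat A_t^\top y_t.$$
>
> Output $x_T$.

The pair $(y_t,p_t)$ follows a primal-dual recursion of GTD type, with a matrix that changes at every step. The proof shows that this recursion is stable under arbitrary switching within $\mathcal K$.

**Theorem 2.** *Under Assumption 3, Algorithm 1 with Algorithm 3 satisfies (8). It uses $O(d)$ memory, $O(d|\mathcal A|)$ operations per transition, and*

$$(1+2q)n+O\left(\frac{K\log(1/q)}{\sigma^2\min\{\sigma,q\}^2}\right)$$

*transitions.*

*Proof.* See Appendix C. ∎

**Remark:** The algorithm uses the exact maximum. It needs no smoothing, no projection and no gap between action values.

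## 5. Further Analysis

In this section, we show that the leading term of (8) is optimal and that Assumption 2 cannot be dropped. We then discuss two simpler approaches.

### 5.1 Optimality Analysis

Take $K$ of order $\log n$ and let $q\to0$ slowly. Both algorithms then use $(1+o(1))n$ transitions and achieve $\mathbb E\|F(\theta_K)\|^2\le(v+o(1))/n$. No estimator does better locally, even when $F$ is not differentiable at the solution.

**Proposition 7.** *Let Assumptions 1 and 2 hold, with bounded rewards and a unique solution $\theta^*$. Write $Z^*=Z(\theta^*;X)$. Let $\mathbb P_g$ have density $1+g^\top Z^*$ with respect to the law of $X$, and let $F_g$ be its expected update. For any estimators $\hat\theta_n$ based on $n$ transitions,*

$$\liminf_{n\to\infty}\ \sup_{\|g\|\le n^{-1/3}}n\,\mathbb E_g\|F_g(\hat\theta_n)\|^2\ge v.$$

*Proof.* Let $\Sigma=\mathbb E[Z^*Z^{*\top}]$ and $c_0=\sqrt v/\sigma$. By (2) and (6),

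$$\|F_g(\theta)-F(\theta)-\Sigma g\|=\big\|\mathbb E\big[(Z(\theta;X)-Z^*)\,g^\top Z^*\big]\big\|\le c_0\|g\|\,\|F(\theta)\|.$$

Therefore $(1-c_0\|g\|)\|F(\theta)+\Sigma g\|\le\|F_g(\theta)\|+O(n^{-2/3})$. It suffices to bound the risk of $-F(\hat\theta_n)$ as an estimator of $\Sigma g$.

Restrict $g$ to the range of $\Sigma$. The family is differentiable in quadratic mean at $0$, with Fisher information $\Sigma$. The local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) bounds the limiting scaled risk below by $\operatorname{tr}(\Sigma\Sigma^{-1}\Sigma)=v$. ∎

The perturbed problems satisfy Assumptions 1 and 2 with $\sigma-o(1)$ in place of $\sigma$.

### 5.2 Learning without Orientation

The following lemma lets us construct control problems from piecewise linear maps.

**Lemma 3.** *Let $R(x)=\sum_{i=1}^m w_i\big(r_i+\max_a\psi_{ia}^\top x\big)$, with $\|w_i\|\le1$ and $\|\psi_{ia}\|\le2$. There are a finite MDP and a sampling distribution with $F(\theta)=\frac{\gamma}{6m}R(\gamma\theta/3)$.*

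*Proof.* For each $i$, use two deterministic transitions with current feature vector $\gamma w_i/3$. The first has reward $r_i$ and successor features $\psi_{ia}/3$. The second has reward $0$ and successor features $2w_i/3$ for every action. Sample the $2m$ transitions uniformly. The terms in $w_iw_i^\top\theta$ cancel within each pair. ∎

The next reduction is in the spirit of the hardness of absolute value equations (Mangasarian, 2007).

**Theorem 3.** *Fix a rational $\gamma\in(0,1)$. Consider finite MDPs with three actions and a given sampling distribution that satisfy Assumption 1 with $1/\sigma\le\operatorname{poly}(d)$. It is NP-hard to distinguish those in which (1) has a solution from those in which $\inf_\theta\|F(\theta)\|\ge1/\operatorname{poly}(d)$.*

*Proof.* Take a 3-CNF formula with $d-1$ variables and $M=O(d^3)$ clauses. Identify each literal with the linear function $\pm x_i$, and define

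$$R_i(x)=1-|x_i|\quad(i<d),\qquad R_d(x)=-|x_d|+\sum_{\text{clauses }C}\Big(\max_{l\in C}l(x)-1\Big).$$

Lemma 3 applies with three actions. Every choice of actions gives $R$ a triangular matrix with diagonal entries $\pm1$. Its other non-zero entries lie in the last row and have total absolute value at most $M$. Its inverse thus has norm at most $M+1$, which gives Assumption 1.

A satisfying assignment in $\{\pm1\}^{d-1}$, together with $x_d=0$, is a zero of $R$. Conversely, suppose $\|R(x)\|\le\eta=1/(M+1)$. Then $|x_i|$ is within $\eta$ of $1$ for all $i<d$. If the signs of $x$ violated a clause, we would have $R_d(x)\le-2+M\eta<-\eta$, a contradiction. ∎

Theorem 1 therefore fails without Assumption 2, unless NP has randomized quasi-polynomial algorithms.

### 5.3 Discussion of Stationary Points and Plain Path Following

A guarantee of stationarity does not imply Theorem 1. Consider

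$$R(x)=b-\big(|x_1|-|x_2|,\ |x_1+x_2|-|x_1-x_2|\big).$$

Every piece has determinant $2$, so Assumptions 1 and 2 hold. The derivatives at $x$ and $-x$ are opposite. The origin is therefore a Clarke stationary point of $\|R\|^2$ for every $b$, although it is not a solution unless $b=0$. Assumption 3 fails here, and the solutions come in pairs $\pm x$.

The unperturbed flow can take exponential time. Let $R_1(x)=-x_1$ and $R_{i+1}(x)=|x_i|-2^{-i}-x_{i+1}$. All pieces have the same determinant, and their inverses have norm at most $d$. The curve $R_2=\dots=R_d=0$ is a trajectory of the flow. As $x_1$ goes from $-1$ to $1$ along it, $x_d$ changes sign $2^{d-1}$ times.

## 6. Summary

We showed that off-policy control with linear features does not require a contraction. Non-singularity of the greedy TD matrices alone leaves the control equation NP-hard. A common sign for their determinants makes it solvable with polynomially many samples in quasi-polynomial time. Non-singularity of their mixtures makes it solvable at the per-step cost of Q-learning.

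The main open question is whether orientation allows polynomial time. The logarithm in our exponent comes from the halving step (5), and we have no matching lower bound. Other directions are Markov sampling, behavior policies that change with $\theta$, and finite-precision arithmetic.

## Appendix A. Proof of Lemma 1

Fix a facet point $w$ and let $i=k_w(t)$. Then $\ell_{i+1}>t$. By the definition of $\ell_{i+1}$, every tie hyperplane satisfies

$$\operatorname{dist}(u_H,E_i)\le\operatorname{dist}(w,H)/\ell_{i+1}. \tag{9}$$

**(a)** Let $\Pi$ be the orthogonal projection onto $E_i^\perp$, and write

$$\Delta=B(w)-B(z)=\frac\gamma m\sum_{l=1}^m\phi(s_l,a_l)\big(\psi_z(s'_l)-\psi_w(s'_l)\big)^\top.$$

Each summand has nuclear norm at most $1$. A non-zero difference $\psi_z(s'_l)-\psi_w(s'_l)$ is normal to a tie hyperplane that meets the segment from $w$ to $z$. By (9), its unit normal is within $1/\kappa$ of $E_i$. Hence $\|\Delta\|\le1$ and $\|\Delta\Pi\|_*\le1/\kappa$.

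Let $Y=B(z)^{-1}\Delta$. Then $\|Y\|\le\kappa$, $\|Y\Pi\|_*\le1$, and $Y-Y\Pi$ has rank at most $i$. So the singular values of $Y$ beyond the first $i$ sum to at most $1$. By Weyl's inequality,

$$\frac{|\det B(w)|}{|\det B(z)|}=|\det(I+Y)|\le\prod_l\big(1+\sigma_l(Y)\big)\le e(1+\kappa)^i\le e(2\kappa)^i.$$

**(b)** Split the set according to $(H_1,\dots,H_k)$, which takes at most $N^k$ values. For one value, apply Gram–Schmidt to the normals to obtain $e_1,\dots,e_k$, and extend these to an orthonormal basis.

The condition $w\in H_1$ fixes the first coordinate. For $2\le l\le k$, the condition $\ell_l\le t$ reads $\operatorname{dist}(w,H_l)\le t\,|u_{H_l}^\top e_l|$. Given the earlier coordinates, it confines the $l$-th coordinate to an interval of length $2t$. Each one-dimensional Gaussian density is at most $1/(2\lambda)$. The integral over this part is therefore at most $(2\lambda)^{-1}(t/\lambda)^{k-1}$, and summing over the parts proves the claim.

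**(c)** Let $w$ be as in the statement, so $i<k$. By (9), moving $w$ by a vector of $E_i^\perp$ of norm at most $t$ does not change its sign with respect to any tie hyperplane. All such points lie in the facet of $w$.

Let $W$ be a $d\times i$ matrix whose columns are an orthonormal basis of $E_i$. By the Cauchy–Binet formula, some set $\mathcal I$ of $i$ rows has $|\det W_{\mathcal I}|\ge d^{-i/2}$. The singular values of $W_{\mathcal I}$ are at most $1$, so each is at least $d^{-i/2}$. Hence there is a vector $h$ supported on $\mathcal I$ with

$$W^\top h=W^\top(w-z),\qquad \|h\|\le d^{i/2}\|w-z\|.$$

Then $z+h-w$ lies in $E_i^\perp$ and has norm at most $t$. So the facet of $w$ meets a coordinate subspace of dimension $i$ through $z$. By (3), the number of such facets is at most $\sum_{i<k}d^i(2N+1)^i\le(3Nd)^k$. ∎

## Appendix B. Proof of Lemma 2

The tuple $(\hat A(\theta;X_i))_{i\le m}$ is constant on each face. By (3), it takes at most $(2N+1)^d$ values.

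Fix one value and let $\epsilon_i$ be independent random signs. The Frobenius norm $\|\sum_i\epsilon_i\hat A(\theta;X_i)\|_F$ has mean at most $\sqrt m$. Changing one sign changes it by at most $2$, so it is sub-Gaussian with variance proxy $m$. Its expected maximum over the values is therefore at most $\sqrt m+\sqrt{2md\log(2N+1)}$.

By symmetrization, $\mathbb E\varepsilon_m$ is at most $2/m$ times this quantity. Changing one transition changes $\varepsilon_m$ by at most $2/m$, and McDiarmid's inequality completes the proof. ∎

## Appendix C. Proof of Theorem 2

By Proposition 5, it suffices to show that Algorithm 3 is a $q$-solver. The costs follow because $\hat A_t$ has rank at most one.

Let $\mathbb E_t$ denote expectation given the past. Then $A_t=\mathbb E_t\hat A_t$ lies in $\mathcal K$, and (2) gives $F(x_{t+1})-F(x_t)=-\eta A_tp_t$. Hence

$$F(x_T)-F(\theta)+y=y_T+\eta\sum_{t<T}(\hat A_t-A_t)p_t. \tag{10}$$

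Write $\mathcal K^\top y=\{A^\top y:A\in\mathcal K\}$, and define

$$D_t=\operatorname{dist}(p_t,\mathcal K^\top y_t),\qquad W_t=\tfrac14\|p_t\|^2+D_t^2,\qquad \Phi_t=\|y_t\|^2+\tfrac12\|p_t\|^2+D_t^2.$$

Assumption 3 gives $\sigma\|y_t\|\le\|p_t\|+D_t$. By the Cauchy–Schwarz inequality,

$$\|y_t\|^2\le5W_t/\sigma^2,\qquad \Phi_t\le7W_t/\sigma^2. \tag{11}$$

We first bound the quadratic part of $\Phi_{t+1}$. The cross terms $y_t^\top\hat A_tp_t$ cancel because $2\eta=\beta(1-\beta)$. Using $\|\hat A_t\|\le1$ and $\eta^2+\frac12(1-\beta)^2\le\frac12(1-\beta)$, we get

$$\|y_{t+1}\|^2+\tfrac12\|p_{t+1}\|^2\le\big(1+\tfrac12\beta^2\big)\|y_t\|^2+\tfrac12(1-\beta)\|p_t\|^2. \tag{12}$$

Next, let $\bar p$ be the point of $\mathcal K^\top y_t$ nearest to $p_t$. By convexity, $(1-\beta)\bar p+\beta A_t^\top y_t$ lies in the same set. It differs from $p_{t+1}$ by $(1-\beta)(p_t-\bar p)+\beta(\hat A_t-A_t)^\top y_t$, whose second term has mean zero. Therefore

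$$\mathbb E_t\operatorname{dist}(p_{t+1},\mathcal K^\top y_t)^2\le(1-\beta)^2D_t^2+\beta^2\|y_t\|^2.$$

Replacing $y_t$ by $y_{t+1}$ changes this distance by at most $\eta\|p_t\|$. The inequality $(a+b)^2\le a^2/(1-\beta)+b^2/\beta$ then gives

$$\mathbb E_tD_{t+1}^2\le(1-\beta)D_t^2+2\beta^2\|y_t\|^2+\tfrac14\beta\|p_t\|^2. \tag{13}$$

Add (12) and (13), and use (11) with $\beta\le\sigma^2/25$:

$$\mathbb E_t\Phi_{t+1}\le\Phi_t-\beta W_t+\tfrac52\beta^2\|y_t\|^2\le\Phi_t-\tfrac12\beta W_t\le\Big(1-\frac{\beta\sigma^2}{14}\Big)\Phi_t.$$

Since $\Phi_0\le2\|y\|^2$, it follows that

$$\|y_T\|_{L^2}\le\sqrt2\,e^{-\beta\sigma^2T/28}\|y\|\le\tfrac12q\|y\|,\qquad \sum_t\mathbb EW_t\le4\|y\|^2/\beta.$$

The sum in (10) is a martingale. Its second moment, including the factor $\eta$, is at most

$$\eta^2\sum_t\mathbb E\|p_t\|^2\le\beta^2\sum_t\mathbb EW_t\le4\beta\|y\|^2\le\tfrac14q^2\|y\|^2.$$

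The $L^2$ norm of (10) is thus at most $q\|y\|$. ∎
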